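\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\cL}{{\cal L}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lazy Downloads for Distributed Reinforcement Learning and Convex Optimization: $\tilde O(d^{7/5})$ Bits per Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazy aggregation lets a learner skip uploads that carry little news. To find out whether it has news, however, the learner must download every iterate. This paper asks how much of that listening is necessary when the losses of $M$ learners are convex in a shared $d$-dimensional parameter, as in the price-based and linear programming formulations of distributed reinforcement learning (RL). Every bit on every link is counted. At high accuracy, the best published bounds are $\tO(d^2)$ bits per learner for general convex losses and $\tO(d^{3/2})$ for linear programs. They amount to one vector per iteration of a cutting-plane or an interior-point method. We develop a method whose iterates the learners can predict, and which corrects the predictions with a few scalars. We prove that: i) it finds a globally $\epsilon$-optimal parameter for arbitrary Lipschitz convex losses; and ii) it communicates $\tO(Md^{7/5}+d^{O(1)})$ bits, with polylogarithmic dependence on $1/\epsilon$. In a large network, a typical learner therefore receives polynomially fewer vectors than an interior-point method has iterations.
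\end{abstract}

\section{Introduction}
Many reinforcement learning (RL) systems consist of a central controller and a large number of learners, each of which knows only its own rewards. The controller iterates on a parameter $\theta\in\R^d$, and its exchanges with the learners often dominate the cost. The lazily aggregated policy gradient (LAPG) method of Chen, Zhang, Giannakis, and Ba\c{s}ar \cite{lapg} reduces this cost by letting a learner upload only when its stale gradient has become misleading. The saving is one-sided. A learner can test its trigger only if it knows the current parameter, so the controller still sends every iterate to everyone. Remark 2 of \cite{lapg} proposes to monitor the trigger only intermittently, by predicting how far the parameter will move, and leaves this open.

The same obstacle governs high-accuracy convex optimization over point-to-point links. A cutting-plane method has $\tO(d)$ iterations and costs $\tO(d^2)$ bits per learner \cite{tl87,dong}. For linear programs, an interior-point method has $\tO(\sqrt d)$ iterations \cite{ls14} and costs $\tO(d^{3/2})$ bits per learner \cite{ghadiri}. In both cases each learner receives a vector per iteration. Within that pattern, going below $d^{3/2}$ would require fewer than $\sqrt d$ iterations. We ask instead whether a learner can tell when it is needed \emph{without} receiving the iterates.

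\subsection{Our contributions}
We propose the Lazily Downloaded Steiner (LDS) method. It minimizes a sum of $M$ Lipschitz convex losses to accuracy $\epsilon$ with
\[
\tO\big(Md^{7/5}+d^{O(1)}\big)
\]
bits, counting both directions. No smoothness, conditioning, similarity, or heterogeneity of the losses is assumed. Once $M$ exceeds a fixed polynomial in $d$ and $\log(1/\epsilon)$, this improves the exponent $2$ for general convex losses and the exponent $3/2$ for linear programs. As applications, we obtain globally near-optimal joint policies for agents that share $d$ resources, and solutions of Bellman linear programs whose constraints are spread over the learners.

The exponent arises as follows. In suitable coordinates, almost every learner can check its trigger at a copy of the iterate corrupted by standard Gaussian noise. The iterate slowly follows a target that travels a total distance $\tO(d)$. Hence $D$ full downloads suffice to predict it with error about $d/D^2$. A dictionary of $s$ random vectors, sent in advance, converts an error of norm $\sqrt s$ into noise of the tolerable kind. Thus $D^2\sqrt s\approx d$, and $D+s$ is smallest at $d^{2/5}$.

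\subsection{Related work}
\textbf{Lazy aggregation and distributed RL.}
Lazy aggregation was introduced in \cite{lag} and extended to policy gradients in \cite{lapg}. Later federated RL methods save rounds through local updates \cite{wang24}, or shorten the messages of natural policy gradient \cite{lan23}. These RL methods allow nonconvex parameterizations. Their guarantees are polynomial in $1/\epsilon$, and they send the parameter in every round.

\textbf{Communication complexity of optimization.}
The subject goes back to Tsitsiklis and Luo \cite{tl87}. Linear programs were studied in \cite{vww}, and Ghadiri et al.\ \cite{ghadiri} obtained $\tO(Md^{3/2}+d^2)$ bits for polynomially conditioned instances. That is the result closest to ours. For losses that depend on $d_m$ coordinates each, \cite{dong} and \cite{ghadiri} give $\tO(\sum_m d_m)$ subgradient calls and $\tO(\sum_m d_m^2)$ bits on a shared blackboard. When $d_m=d$, these are the cutting-plane costs. At high accuracy, $\Omega(Md)$ bits are necessary \cite{ka21}. Downlink compression \cite{ef21p} and reconstruction from common random vectors \cite{core} have been analyzed for gradient methods, with rates that depend polynomially on the accuracy or the condition number.

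\textbf{Techniques we build on.}
The random committee comes from Clarkson's algorithm \cite{clarkson}, and the entropic barrier from \cite{be19,chewi}. The bound on the movement of Steiner points is due to Bubeck, Klartag, Lee, Li, and Sellke \cite{bklls}. The averaging step is related to contracting proximal methods \cite{dn20}, and the use of sampled models on small balls to \cite{cjjs}. Our models combine control variates \cite{svrg} with sensitivity sampling \cite{langberg}. Using a sketch only to nominate candidates, which are then checked exactly, is a device from dynamic interior-point methods \cite{blss}. The geometry rests on theorems of E.~Milman \cite{milman} and of Bizeul and Klartag \cite{bk}.

\vspace{0.1cm}
\noindent\textbf{Notation}. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is a closed ball. With $R$ as in Assumption 1 below, let $\iota:=\log(4MdR/\epsilon)$. The symbol $\tO$ hides factors $\iota^{O(1)}$, and $\poly$ denotes a quantity at most $(d\iota)^{O(1)}$. For a compact convex set $\cQ$ with support function $h_\cQ$, and a standard Gaussian vector $g$, the \emph{Gaussian width} and the \emph{Steiner point} are
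\[
\mathsf W(\cQ):=\E h_\cQ(g),\qquad {\rm st}(\cQ):=\E[g\,h_\cQ(g)].
\]
Integration by parts gives ${\rm st}(\cQ)=\E\nabla h_\cQ(g)\in\cQ$.

\section{Distributed Reinforcement Learning with Convex Losses}
This section states the problem and recalls the barrier that the method uses.

\subsection{Problem statement}
Learner $m\in\cM:=\{1,\ldots,M\}$ knows a convex loss $\cL_m$. Given a common convex set $\Theta\subset\R^d$ and $\epsilon\in(0,1)$, the controller must find $\hat\theta\in\Theta$ with $\cL(\hat\theta)\le\cL^*+\epsilon$, where
\begin{equation}\label{eq.prob}
\cL^*:=\min_{\theta\in\Theta}\cL(\theta),\qquad \cL(\theta):=\sum_{m\in\cM}\cL_m(\theta).
\end{equation}
We use the coordinator model of \cite{vww,ghadiri}. Each learner has a private two-way link to the controller, all parties have private coins, and local computation is free. The cost is the total number of bits on all links, so a broadcast is paid for $M$ times. Two RL settings lead to \eqref{eq.prob}.

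\textbf{Collaborative RL with shared resources.}
Agent $m$ controls a private finite Markov decision process with loss $\ell_m(s,a)$ and resource usage $c_m(s,a)\in\R^d$, where $\|c_m\|\le1$. For a policy $\pi_m$, let $V_m(\pi_m)$ and $C_m(\pi_m)$ be the expectations of $(1-\gamma)\sum_t\gamma^t\ell_m(s_t,a_t)$ and $(1-\gamma)\sum_t\gamma^tc_m(s_t,a_t)$. The team minimizes
\begin{equation}\label{eq.team}
F(\pi):=\sum_m V_m(\pi_m)+h_\Theta\Big(\sum_m C_m(\pi_m)\Big).
\end{equation}
For example, when $\Theta$ is a ball, the last term penalizes the norm of the aggregate imbalance. As in weakly coupled dynamic programs \cite{adelman}, the dual of \eqref{eq.team} has the form \eqref{eq.prob}, with $\theta$ a price vector.

\textbf{Parallel RL by linear programming.}
With features $u(s)\in\R^d$, the approximate linear program of \cite{alp} optimizes a linear function of $\theta$ under the Bellman inequalities
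\[
\ip{u(s)}{\theta}\le\ell(s,a)+\gamma\,\E\big[\ip{u(s')}{\theta}\mid s,a\big].
\]
Worker $m$ knows the inequalities for its own state-action pairs. Penalizing the distance to each worker's polyhedron gives \eqref{eq.prob}.

\subsection{The entropic barrier}
The entropic barrier $\phi$ of a convex body $\cK\subset\R^n$ is the Fenchel conjugate of $p\mapsto\log\int_\cK e^{\ip pv}dv$. For $a\in{\rm int}\,\cK$, write $\Sigma_a:=\nabla^2\phi(a)^{-1}$ and $\|h\|_a:=\|\Sigma_a^{-1/2}h\|$, with dual norm $\|\cdot\|_a^*$.

\begin{fact}[\cite{be19,chewi}]\label{f.ent}
The function $\phi$ is an $n$-self-concordant barrier. The distribution on $\cK$ with density proportional to $e^{\ip{\nabla\phi(a)}v}$ has mean $a$ and covariance $\Sigma_a$.
\end{fact}

A path-following method needs about $\sqrt n$ steps to reduce the optimality gap by a constant factor. Its iterates must be accurate in the norm $\|\cdot\|_a$, which may be badly conditioned and takes about $n^2$ numbers to describe. The learners do not know this norm, so ordinary compression of the iterates does not apply.

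\section{The Lazily Downloaded Steiner Method}
Each learner subtracts a constant so that $\cL_m(0)=0$. Let $n:=d+1$ and $U:=MR$. The absolute constant $C_0\ge1$ comes from Lemma~\ref{l.geo}, and $\kappa=\tO(1)$ from Fact~\ref{f.iso}. We fix a small absolute constant $\xi$, and then large absolute constants $C_1,C_2,C_3$ in this order. The parameters are
\begin{align*}
J&:=\lceil C_1\iota\rceil, & \nu&:=20(\kappa+\sqrt J),\\
w&:=2\nu C_0n\log^2(n+1), & \alpha^{-1}&:=\lceil2000(C_0nw)^2/\xi\rceil,\\
\delta&:=\alpha\xi/8, & K&:=\lceil\alpha^{-1}\log(60n/\xi)\rceil,\\
s&:=J\lceil d^{2/5}\rceil, & \rho&:=\sqrt{s/J}/10,\\
\omega&:=2^{-\lceil C_2\iota\rceil}, & \Lambda&:=C_3d\iota,
\end{align*}
together with
\[
H:=J\big(1+2M^{1/3}(32nw+1+\Lambda)\big),\quad W:=108H\Lambda/\delta^2 .
\]
Thus $w=\tO(d)$, $\alpha K=\tO(1)$, $K\le\poly$, and $H,W\le M^{1/3}\poly$. Numbers in the messages exchanged with \emph{all} learners are rounded to multiples of $\omega$.

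\textbf{Committee and epochs.}
Each learner joins a committee $\cM_0$ independently with probability $M^{-1/3}$. For $v=(\theta,t)\in\R^n$, define
\begin{align*}
\cK&:=\Big\{(\theta,t):\theta\in\Theta,\ \sum_{m\in\cM_0}\cL_m(\theta)\le t\le3U\Big\},\\
\psi(v)&:=t+\sum_{m\notin\cM_0}\cL_m(\theta).
\end{align*}
On $\cK$, the gap $\Delta(v):=\psi(v)-\cL^*$ is a sum of two nonnegative terms,
\begin{equation}\label{eq.gap}
\Delta(v)=\Big(t-\sum_{m\in\cM_0}\cL_m(\theta)\Big)+\big(\cL(\theta)-\cL^*\big).
\end{equation}
From now on, $\phi$ is the entropic barrier of $\cK$. Let $a\in{\rm int}\,\cK\cap\omega\mathbb Z^n$ and $\beta\in[n/U,11n/\epsilon]$. We call $(a,\beta)$ \emph{valid} if $\beta\Delta(a)\le8n$ and
\begin{equation}\label{eq.valid}
v\in\cK,\ \ \beta\Delta(v)\le8n\ \Longrightarrow\ \ip{\nabla\phi(a)}{a-v}\le20n .
\end{equation}
An epoch starts from a valid pair, approximately minimizes $\beta\psi+\phi$ over $(a+\cK)/2$, and multiplies $\beta$ by $4/3$.

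At the start of an epoch, the controller sends the $\theta$-part of $a$. Each learner uploads the affine tangent $T_m$ of $\cL_m$ there, using a fixed rule to choose the subgradient. Its \emph{staleness} is the convex function
\[
S_m:=\beta(\cL_m-T_m)\ge0 .
\]
By querying only the committee (Lemma~\ref{l.sub}), the controller computes a rational matrix $A$ and a vector $\hat\nabla$ with
\begin{equation}\label{eq.A}
\tfrac14\Sigma_a\preceq\nu^2AA^\top\preceq\Sigma_a,\qquad\|\hat\nabla-\nabla\phi(a)\|_a^*\le1/C_0 .
\end{equation}
The epoch uses the coordinates $v=a+Ay$. We write $S_m(y)$ for the staleness at the $\theta$-part of $a+Ay$, and set
\begin{align*}
f(y)&:=\beta\psi(a+Ay)+\phi(a+Ay),\\
\cQ_0&:=\{y:\ a+2Ay\in\cK,\ -\ip{\hat\nabla}{Ay}\le22n\}.
\end{align*}
The epoch locates $f^*:=\min_{\cQ_0}f$ by bisection on a level $\lambda$, with one \emph{run} per level.

\textbf{Steiner iteration.}
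A run starts from $x_0=z_0=0$. At step $k=1,\ldots,K$, the controller has query access to a convex model $\hat f_k$, constructed below, with
\begin{equation}\label{eq.model}
|\hat f_k-f|\le\delta\quad\text{on }B(x_{k-1},3w\alpha).
\end{equation}
It lets $\cQ_k$ be the set of $y\in\cQ_{k-1}$ such that
\begin{equation}\label{eq.cut}
\hat f_k\big((1-\alpha)x_{k-1}+\alpha y\big)\le(1-\alpha)\hat f_k(x_{k-1})+\alpha\lambda+2\delta .
\end{equation}
It then calls Lemma~\ref{l.sub}(ii). If the call reports that no point satisfies all the constraints with margin $\omega$, the run \emph{aborts}. Otherwise the call returns $z_k\in\cQ_k$ with $\|z_k-{\rm st}(\cQ_k)\|\le1/K$, and the controller sets
\begin{equation}\label{eq.step}
x_k:=(1-\alpha)x_{k-1}+\alpha z_k .
\end{equation}

The assumptions used in the next two lemmas are stated in Section~\ref{s.main}. Lemmas~\ref{l.descent}--\ref{l.epoch} presume that the calls to Lemma~\ref{l.sub} succeed.

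\begin{lemma}[LDS descent lemma]\label{l.descent}
Under Assumptions 1 and 2, let $(a,\beta)$ be valid and let \eqref{eq.model} hold. Then $f^*\ge f(0)-28n$. A run with $\lambda\ge f^*+\xi$ does not abort. A run with $\lambda\ge f(0)-30n$ that does not abort has $f(x_K)\le\lambda+\xi$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a.descent}.
\end{IEEEproof}

\textbf{Lazy downloads.}
At the start of a run, the controller draws a matrix $G\in\R^{n\times s}$ and vectors $g_1,\ldots,g_J\in\R^n$, all with independent standard Gaussian entries. It sends everyone the \emph{dictionary}, which consists of the $\theta$-parts of $AG$ and of the $Ag_i$.

The controller \emph{announces} $x_0$, and afterwards announces $x_k$ whenever it is farther than $1/2$ from the last announced point. An announcement usually does not contain $x_k$. Let $j$ be the time of the last full download, initially $0$. The learners predict the iterate as if the target had stayed at $z_j$:
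\begin{equation}\label{eq.pred}
\bar x_k:=z_j+(1-\alpha)^{k-j}(x_j-z_j).
\end{equation}
A full download takes place only under the \textbf{download condition}
\begin{equation}\label{eq.down}
\|x_k-\bar x_k\|>\rho .
\end{equation}
In that case, the controller sends the $\theta$-parts of $Ax_k$ and $Az_k$ and sets $j:=k$, so that $\bar x_k=x_k$. In either case, it sends $k$ and the $s$ scalars $G^\top(x_k-\bar x_k)$. By taking linear combinations of vectors it already has, a learner can now evaluate its staleness at the \emph{probes}
\begin{equation}\label{eq.probe}
y_i:=\bar x_k+\tfrac1sGG^\top(x_k-\bar x_k)+4g_i+r_i,\quad i\le J,
\end{equation}
where $r_i$ is the effect of rounding.

\begin{lemma}[lazy downloads]\label{l.down}
Under Assumptions 1 and 2, a run from a valid pair has $\tO(d)$ announcements and $\tO(\sqrt{d/\rho})$ full downloads.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a.down}.
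\end{IEEEproof}

\textbf{Lazy uploads.}
Let $\tilde x$ be the point being announced, and define
\[
b_m:=\max_{B(\tilde x,1)}S_m,\qquad\tilde b_m:=\max_{i\le J}S_m(y_i).
\]
Learner $m\notin\cM_0$ knows $\tilde b_m$, but not $b_m$. It draws a fresh uniform $u_m\in[0,1]$ and reports in one bit whether it meets the \textbf{upload condition}
\begin{equation}\label{eq.up}
u_m\le W\tilde b_m+1/M .
\end{equation}
Learners that meet it are \emph{volunteers}. A volunteer receives $\tilde x$ and $A$ exactly and computes $b_m$. It becomes \emph{active} if
\begin{equation}\label{eq.active}
u_m\le p_m:=\min\{1,Wb_m+1/M\}.
\end{equation}
Until the run ends, an active learner answers value and subgradient queries about $S_m/p_m$. The controller's estimate of $\beta\psi$ is the convex function
\begin{equation}\label{eq.est}
\hat\Psi:=\beta t+\beta\sum_{m\notin\cM_0}T_m+\sum_{m\ \rm active}S_m/p_m .
\end{equation}
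The model $\hat f_k$ is the latest $\hat\Psi$, formed with the rounded tangents, plus an affine approximation of $\phi$ at $a+Ax_{k-1}$ from Lemma~\ref{l.sub}(i). Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{LDS for problem \eqref{eq.prob}}\label{alg}
\begin{algorithmic}[1]
\State Draw $\cM_0$. Let $a$ be a grid point near the centroid of $\cK$, and let $\beta=n/U$.
\While{$\beta<8n/\epsilon$}
\State Learners \textbf{upload} their tangents $T_m$ at $a$.
\State Controller \textbf{computes} $A$, $\hat\nabla$, and $f_0$ with $|f_0-f(0)|\le1$.
\State Set $\lambda_-=f_0-29n$, $\lambda_+=f_0+n$, and $x^+=0$.
\While{$\lambda_+-\lambda_->\xi$}
\State Set $\lambda=(\lambda_-+\lambda_+)/2$ and \textbf{send} a dictionary.
\State \textbf{Run} \eqref{eq.cut}--\eqref{eq.step}, communicating by \eqref{eq.down} and \eqref{eq.up}.
\State If the run aborts, set $\lambda_-=\lambda$. Otherwise set $\lambda_+=\lambda$ and $x^+=x_K$.
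\EndWhile
\State Round $a+Ax^+$ to $\omega\mathbb Z^n$ to get the new $a$. Multiply $\beta$ by $4/3$.
\EndWhile
\State \textbf{Return} the $\theta$-part of $a$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Reusing the dictionary]\label{r.ideal}
A random sketch can fail on inputs that depend on it. The exact test \eqref{eq.active} prevents such dependence. Define the \emph{ideal execution} by letting every learner outside $\cM_0$ apply \eqref{eq.active} at every announcement. Its iterates and download times are independent of the dictionaries. The actual execution coincides with it as long as $\tilde b_m\ge b_m$ for all $m$.
\end{remark}

\section{Main Results}\label{s.main}
The analysis needs two assumptions.

\noindent\textbf{Assumption 1}: \emph{The set $\Theta$ is compact, convex, and known to all parties, and $B(0,1)\subseteq\Theta\subseteq B(0,R)$.}

\noindent\textbf{Assumption 2}: \emph{Each $\cL_m:\R^d\to\R$ is convex and $1$-Lipschitz.}

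Other radii and Lipschitz constants can be rescaled to these, and they affect only $\iota$. The next lemma shows that the probes do not underestimate any learner's staleness, and that the committee's staleness at the probes stays moderate.

\begin{lemma}[monitoring without the iterate]\label{l.monitor}
Under Assumptions 1 and 2, fix an announcement of the ideal execution in an epoch with a valid pair. Except with probability $O((M+J)0.7^J)$ over the dictionary:

i) $\tilde b_m\ge b_m$ for every $m$; and

ii) $a+Ay_i\in\cK$ and $\sum_{m\in\cM_0}S_m(y_i)\le32nw$ for every $i\le J$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a.monitor}.
\end{IEEEproof}

Because the committee is a random sample, ii) limits the number of other learners that can be very stale.

\begin{lemma}[lazy uploads]\label{l.up}
Under Assumptions 1 and 2, except with probability $e^{-J}$ over $\cM_0$, the following holds at each announcement where the conclusions of Lemma~\ref{l.monitor} hold. Except with probability $2e^{-J}$ over the $u_m$, there are at most $2(1+WH)$ volunteers, and $|\hat\Psi-\beta\psi|\le\delta/3$ on $B(\tilde x,1)$.
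\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a.up}.
\end{IEEEproof}

\begin{lemma}[validity is preserved]\label{l.epoch}
Under Assumptions 1 and 2, the initial pair is valid. If an epoch starts from a valid pair and ends with $f(x^+)\le f^*+3\xi$, then the next pair is valid.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a.epoch}.
\end{IEEEproof}

Together, these lemmas give the guarantees of LDS.

\begin{theorem}[global convergence]\label{t.conv}
Under Assumptions 1 and 2, with probability at least $0.99$, LDS stops after $O(\iota)$ epochs and returns $\hat\theta\in\Theta$ with $\cL(\hat\theta)\le\cL^*+\epsilon$.
\end{theorem}

\begin{theorem}[communication complexity]\label{t.comm}
On the same event, the additional exchanges with committee members and volunteers cost $M^{2/3}\poly$ bits in total. Apart from these, each learner downloads $\tO(d^{7/5})$ bits and uploads $\tO(d)$ bits. Hence, for an absolute constant $c$, the total number of bits is
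\begin{equation}\label{eq.total}
O\big(Md^{7/5}\iota^{c}+(d\iota)^{c}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{a.thm}.
\end{IEEEproof}

The controller can halt when the budget \eqref{eq.total} is exhausted, so the cost bound can be made to hold surely. We now return to the two RL settings.

\begin{corollary}[collaborative RL]\label{c.team}
Under Assumption 1, with \eqref{eq.total} bits and probability at least $0.99$, the agents find stationary policies $\hat\pi$ with $F(\hat\pi)\le\min_\pi F(\pi)+\epsilon$. The cost does not depend on the numbers of states and actions, or on $\gamma$.
\end{corollary}

\begin{corollary}[linear and convex programs]\label{c.lp}
Let learner $m$ know a closed convex set ${\cal X}_m$, and let $q$ be a known vector with $\|q\|\le1$. Suppose that $\Theta\cap\bigcap_m{\cal X}_m$ is nonempty, and let ${\rm OPT}$ be the minimum of $\ip q\theta$ over it. Under Assumption 1, with \eqref{eq.total} bits and probability at least $0.99$, the controller finds $\hat\theta\in\Theta$ with
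\[
\ip q{\hat\theta}\le{\rm OPT}+\epsilon,\qquad\sum_m{\rm dist}(\hat\theta,{\cal X}_m)\le\epsilon .
\]
\end{corollary}
\begin{IEEEproof}
Both corollaries are proved in Appendix~\ref{a.cor}.
\end{IEEEproof}

\begin{remark}[Scope]
The exponent $c$ is large and has not been optimized, so \eqref{eq.total} improves on \cite{ghadiri} only for large $M$. The theorems bound communication, not computation. In particular, a volunteer maximizes a convex function over an ellipsoid. Nonconvex policy parameterizations are not covered. We do not prove that $7/5$ is optimal.
\end{remark}

\section{Conclusions}
A learner does not need the iterates in order to know when to speak. It can extrapolate a path that is designed to be predictable, and correct the extrapolation with scalars that refer to a reusable dictionary. For large networks with convex losses, this brings the two-way cost of high-accuracy optimization to $\tO(d^{7/5})$ bits per learner. Closing the gap to the $\Omega(d)$ lower bound, and reducing the additive polynomial, remain open.

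\appendix
\subsection{Preliminary lemmas}
We use two groups of known results.

\begin{fact}[self-concordance {\cite[Ch.~5]{nesterov}}]\label{f.sc}
Let $a,b\in{\rm int}\,\cK$, $v\in\cK$, and $r:=\|b-a\|_a$. Then $\cK$ contains the ellipsoid $\{v':\|v'-a\|_a\le1\}$, and
\begin{equation}\label{eq.bar}
\|\nabla\phi(a)\|_a^*\le\sqrt n,\qquad\ip{\nabla\phi(a)}{v-a}\le n .
\end{equation}
The remainder $\phi(b)-\phi(a)-\ip{\nabla\phi(a)}{b-a}$ is at least $r-\log(1+r)$. If $r\le1/2$, the remainder is at most $r^2$, and moreover $\|b-a\|_b\le2r$ and $\|\nabla\phi(b)-\nabla\phi(a)\|_a^*\le2r$.
\end{fact}

\begin{fact}[isotropic log-concave vectors]\label{f.iso}
Let $X\in\R^n$ be log-concave with mean zero and identity covariance. Let $g$ be standard Gaussian, and put $Z(u):=(\E_X|\ip uX|^n)^{1/n}$. With an absolute constant $C$:

i) $Z(u)\le Cn\|u\|$ (Borell's lemma, see \cite{bgvv});

ii) $\E Z(g)\le Cn\log^2(n+1)$ \cite{milman};

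iii) $\E N(g)\le\kappa\,\E N(X)$, with $\kappa:=C\log^C(n+1)$, whenever $N$ is the gauge of a convex body, not necessarily symmetric, with $0$ in its interior \cite{bk}.
\end{fact}

Under Assumptions 1 and 2, $\cK$ contains the unit ball centered at $(0,2U)$ and lies in $B(0,4U)$. The function $\psi$ is $2U$-Lipschitz, $\min_\cK\Delta=0$, and $\max_\cK\Delta\le5U$.

\begin{lemma}[geometry of an epoch]\label{l.geo}
There is an absolute constant $C_0\ge1$ with the following properties. For $a\in{\rm int}\,\cK$, let $\cK_a:=\{v\in\cK:\ip{\nabla\phi(a)}{a-v}\le24n\}$.

i) Every $v\in\cK_a$ has $\|v-a\|_a\le C_0n$, and
\[
\mathsf W\big(\Sigma_a^{-1/2}(\cK_a-a)\big)\le C_0n\log^2(n+1).
\]

ii) If $b\in(a+\cK)/2$, then $\|\cdot\|_b\le2C_0n\|\cdot\|_a$.

\noindent If $(a,\beta)$ is valid and \eqref{eq.A} holds, then also:

iii) The eigenvalues of $\Sigma_a$ lie between $e^{-O(\iota)}$ and $e^{O(\iota)}$.

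iv) $\mathsf W(\cQ_0)\le w$, and $\cQ_0$ has diameter at most $3w$. It contains every $y$ with $a+2Ay\in\cK$ and $\beta\Delta(a+Ay)\le8n$, including $y=0$.
\end{lemma}
\begin{IEEEproof}
i) Let $Y$ have the distribution in Fact~\ref{f.ent}, with density $\mu$. For $v\in\cK_a$ and $v'\in\cK$, \eqref{eq.bar} gives $\ip{\nabla\phi(a)}{v-v'}\ge-25n$. Hence $\mu((v+v')/2)\ge e^{-13n}\mu(v')$. Integrate only over $(v+\cK)/2$, change variables, and apply Jensen's inequality:
\begin{align*}
\E|\ip u{Y-a}|^n&\ge2^{-n}e^{-13n}\,\E\big|\ip u{\tfrac{Y+v}2-a}\big|^n\\
&\ge(4e^{13})^{-n}|\ip u{v-a}|^n .
\end{align*}
So the support function of $\Sigma_a^{-1/2}(\cK_a-a)$ is at most $4e^{13}Z$, where $Z$ corresponds to $X=\Sigma_a^{-1/2}(Y-a)$. Now use Fact~\ref{f.iso}(i) and (ii).

ii) If $\|h\|_a\le1/2$, then $a\pm2h\in\cK$, so $b\pm h\in\cK$. Applying \eqref{eq.bar} at $b$ to the point $b-h$ shows that $b+h\in\cK_b$. By i), $\|h\|_b\le C_0n$.

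iii) The upper bound follows from $\cK\subset B(0,4U)$. Contract the unit ball inside $\cK$ toward a minimizer of $\psi$, with ratio $r=\min\{1,8n/(5U\beta)\}$. On the resulting ball of radius $r$ we have $\beta\Delta\le8n$, so the ball lies in $\cK_a$. By i), $\|h\|_a\le C_0n\|h\|/r$ for all $h$.

iv) By i) and \eqref{eq.A}, the quantities $\ip{\hat\nabla}{a-v}$ and $\ip{\nabla\phi(a)}{a-v}$ differ by at most $n$ on $\cK_a$. With \eqref{eq.valid}, this gives the last claim.

Next, $a+A\cQ_0\subseteq\cK_a$. Otherwise, by convexity, $a+A\cQ_0$ would contain a point at which the second quantity equals $24n$. The first would then be at least $23n$, contrary to the definition of $\cQ_0$.

A linear map increases Gaussian width by at most its operator norm, and $\|A^{-1}\Sigma_a^{1/2}\|\le2\nu$. Thus i) gives $\mathsf W(\cQ_0)\le w$. A segment of length $l$ has width $l/\sqrt{2\pi}$, which bounds the diameter.
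\end{IEEEproof}

The controller's own computations use standard oracle algorithms, in their finite-precision form. The ellipsoid method minimizes a convex function with a number of value and subgradient queries polynomial in the dimension and in the logarithms of the accuracy and the bounds \cite{gls}. A log-concave density can be sampled, and integrated to relative error $\eta$, with a number of queries polynomial in the same quantities and in $1/\eta$ \cite{lv06}.

\begin{lemma}[subroutines]\label{l.sub}
For any accuracy $\eta\ge1/\poly$ and failure probability at least $1/\poly$, each task below takes $\poly$ queries of $\poly$ bits.

i) Given $b\in\cK$ at distance $e^{-O(\iota)}$ from the boundary, estimate $\phi(b)$ to error $\eta$, $\nabla\phi(b)$ to error $\eta$ in $\|\cdot\|_b^*$, and $\Sigma_b$ within a factor $1\pm\eta$. Also, estimate the centroid of $\cK$ to error $\eta$ in its local norm.

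ii) Let $\cQ=\{\Gamma\le0\}\subseteq B(0,3w)$, where $\Gamma$ is convex and $e^{O(\iota)}$-Lipschitz. Either report correctly that $\Gamma>-\omega$ everywhere, or return a rational $z\in\cQ$ with $\|z-{\rm st}(\cQ)\|\le\eta$.
\end{lemma}
\begin{IEEEproof}
i) This is the sampling implementation of the entropic barrier; see \cite{bdk}. The self-concordant function $p\mapsto\log\int_\cK e^{\ip p{v-b}}dv$ has minimizer $\nabla\phi(b)$ and minimum $-\phi(b)$. Its value at $0$ exceeds the minimum by $O(n\iota)$. On the corresponding sublevel set, $\|p\|\le e^{O(\iota)}$. Its value, gradient, and Hessian are a log-normalizer, a mean, and a covariance of a log-concave density, which can be estimated to accuracy $1/\poly$ in the local norm. The damped Newton method with these estimates takes $\poly$ steps. The centroid is estimated by averaging uniform samples.

ii) Minimize $\Gamma$ over $B(0,3w)$ to accuracy $\omega/8$. This either justifies the report or finds a point with $\Gamma\le-\omega/2$. In the second case, $\cQ$ contains a ball of radius $e^{-O(\iota)}$ around that point. The ellipsoid method can then evaluate $h_\cQ$ and project onto $\cQ$ to any accuracy $1/\poly$. Since $\E\|g\,h_\cQ(g)\|^2\le27n^2w^2$, an average of $\poly$ samples estimates ${\rm st}(\cQ)$. Project the estimate onto $\cQ$, and move it slightly toward the interior point.
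\end{IEEEproof}

For $\cQ_k$, the function $\Gamma$ is the maximum of the constraint functions in \eqref{eq.cut} and in the definitions of $\cQ_0$ and $\cK$, with $\Theta$ described by its gauge. Queries to $\Gamma$ involve only the committee and the learners that have been active in the current run.

\subsection{Proof of Lemma \ref{l.descent}}\label{a.descent}
Let $a^*$ minimize $\beta\psi+\phi$ over $(a+\cK)/2$, a compact subset of ${\rm int}\,\cK$. For all $b$ in this set,
\begin{equation}\label{eq.opt}
\beta\big(\psi(b)-\psi(a^*)\big)+\ip{\nabla\phi(a^*)}{b-a^*}\ge0 .
\end{equation}
Take $b$ to be the midpoint of $a$ and a minimizer of $\psi$. With \eqref{eq.bar}, this gives
\begin{equation}\label{eq.5n}
\beta\Delta(a^*)\le\beta\Delta(a)/2+n\le5n .
\end{equation}
By Lemma~\ref{l.geo}(iv), $y^*:=A^{-1}(a^*-a)$ lies in $\cQ_0$, so $f^*=f(y^*)$. By convexity and \eqref{eq.valid}, $\phi(a)-\phi(a^*)\le20n$. Hence $f(0)-f^*\le28n$.

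All iterates lie in $\cQ_0$. Therefore \eqref{eq.model} applies to $(1-\alpha)x_{k-1}+\alpha y$ for every $y\in\cQ_0$.

Suppose that $\lambda\ge f^*+\xi$, and let $y^\circ:=(1-\xi/(56n))y^*$. Then $f(y^\circ)\le\lambda-\xi/2$. By convexity and \eqref{eq.model}, $y^\circ$ satisfies each inequality \eqref{eq.cut} with margin $\alpha\xi/2$. By Lemma~\ref{l.geo}(iii), the point $0$ satisfies the constraints of $\cQ_0$ with margin $e^{-O(\iota)}$, and by convexity so does $y^\circ$. For large $C_2$, these margins exceed $\omega$, and the run does not abort.

In any run that does not abort, \eqref{eq.model} and \eqref{eq.cut} at $y=z_k$ give
\[
f(x_k)-\lambda\le(1-\alpha)\big(f(x_{k-1})-\lambda\big)+4\delta .
\]
Thus $f(x_K)-\lambda\le30ne^{-\alpha K}+4\delta/\alpha\le\xi$.

\subsection{Proof of Lemma \ref{l.down}}\label{a.down}
Each step moves $x_k$ by at most $3w\alpha$. So there are at most $1+6w\alpha K=\tO(d)$ announcements.

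Next, we bound the movement of the targets, following \cite{bklls}. The sets are nested, so $F_k:=h_{\cQ_{k-1}}-h_{\cQ_k}$ satisfies $0\le F_k(g)\le3w\|g\|$. Let $u$ be a unit vector and $\tau:=2\sqrt{\log(nK)}$. Using the Cauchy--Schwarz inequality and $\E(\ip ug-\tau)_+^2\le e^{-\tau^2/2}$, we get
\begin{align*}
\ip u{{\rm st}(\cQ_{k-1})-{\rm st}(\cQ_k)}&=\E[\ip ugF_k(g)]\\
&\le\tau\,\E F_k(g)+3w\sqrt n\,e^{-\tau^2/4}.
\end{align*}
The terms $\E F_k(g)$ telescope to at most $w$. Hence the Steiner points move by at most $(\tau+3)w$ in total. Adding the approximation errors and the initial jump from $z_0$ gives
\[
L:=\sum_k\|z_k-z_{k-1}\|\le(\tau+6)w+2=\tO(d).
\]

Let $j<k$ be consecutive download times, counting $0$ as the first. Let $L_{jk}$ be the part of $L$ accumulated between them. By \eqref{eq.step} and \eqref{eq.pred}, just before the download at time $k$,
\[
x_k-\bar x_k=\alpha\sum_{i=j+1}^k(1-\alpha)^{k-i}(z_i-z_j).
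\]
So \eqref{eq.down} implies $\rho<\alpha(k-j)L_{jk}$. If there are $D$ full downloads, then summing square roots over these disjoint intervals yields
\[
D\sqrt\rho\le\sum\sqrt{\alpha(k-j)L_{jk}}\le\sqrt{\alpha KL}=\tO(\sqrt d).
\]

\subsection{Proof of Lemma \ref{l.monitor}}\label{a.monitor}
Condition on the ideal execution. This fixes $\tilde x=x_k$ and $e:=x_k-\bar x_k$, where $\|e\|\le\rho$. The dictionary keeps its Gaussian distribution.

Write $e=\|e\|u$ with $\|u\|=1$, and let $\zeta:=G^\top u$, a standard Gaussian vector in $\R^s$. The matrix $(I-uu^\top)G$ is independent of $\zeta$. Therefore
\begin{equation}\label{eq.noise}
y_i-\tilde x=\tau u+\sigma g_\perp+4g_i+r_i,
\end{equation}
where $g_\perp$ is standard Gaussian on $u^\perp$, and
\[
\tau:=\|e\|\big(\|\zeta\|^2/s-1\big),\qquad\sigma:=\|e\|\,\|\zeta\|/s .
\]
Since $s\ge J$, the chi-square tail bound \cite{lm00} gives $|\,\|\zeta\|^2/s-1|\le4\sqrt{J/s}$, except with probability $2e^{-J}$. In that case, $|\tau|\le0.4$ and $\sigma\le1/(4\sqrt J)$.

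Except with probability $e^{-J}$, all Gaussian entries have magnitude at most $J$. All transmitted numbers then have magnitude $e^{O(\iota)}$. Since $\|A^{-1}\|\le e^{O(\iota)}$ by Lemma~\ref{l.geo}(iii), we have $\|r_i\|\le0.1$ for large $C_2$.

i) Fix $m$. Let $y'$ maximize $S_m$ over $B(\tilde x,1)$, and take a subgradient of $S_m$ at $y'$. If it is zero, then $y'$ is a global minimizer, and $\tilde b_m\ge b_m$. Otherwise, let $h$ be its unit direction, which does not depend on the dictionary.

Except with probability $e^{-2J}$, we have $\sigma\ip h{g_\perp}\ge-1/2$. Except with probability $0.7^J$, some $i$ has $\ip h{g_i}\ge1/2$. For this $i$, \eqref{eq.noise} gives
\[
\ip h{y_i-\tilde x}\ge-0.4-0.5+2-0.1=1\ge\ip h{y'-\tilde x}.
\]
The subgradient inequality yields $S_m(y_i)\ge S_m(y')=b_m$. Take a union bound over $m$.

ii) Let $N$ be the gauge of $A^{-1}(\cK-a)$. By Fact~\ref{f.sc} and \eqref{eq.A}, $N(y)\le\|Ay\|_a\le\|y\|/\nu$, so $N$ is $(1/\nu)$-Lipschitz.

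The distribution in Fact~\ref{f.ent} is supported on $\cK$. By Fact~\ref{f.iso}(iii), the gauge of $\cK-a$ therefore has mean at most $\kappa$ at $\Sigma_a^{1/2}g$. Decreasing a Gaussian covariance cannot increase the mean of a convex function. Hence $\E N(g_\perp)\le\E N(g_i)\le\kappa/\nu$.

By Gaussian concentration, except with probability $2(J+1)e^{-J}$, each of $g_\perp,g_1,\ldots,g_J$ has gauge at most $(\kappa+\sqrt{2J})/\nu$ and norm at most $\sqrt n+\sqrt{2J}$. Since $\tilde x\in\cQ_0$, we have $N(\tilde x)\le1/2$ and $\|\tilde x\|\le3w$. Then \eqref{eq.noise} gives
\[
N(y_i)\le\frac12+\frac{0.5+5(\kappa+\sqrt{2J})}\nu\le1,\qquad1+\|y_i\|\le4w .
\]
In particular, $a+Ay_i\in\cK$.

Finally, consider the affine function
\[
l(\theta,t):=\beta\Big(t-\sum_{m\in\cM_0}T_m(\theta)\Big).
\]
On $\cK$ it satisfies $l\ge\sum_{m\in\cM_0}S_m\ge0$. By \eqref{eq.gap}, $l(a)\le\beta\Delta(a)\le8n$. As $l$ is nonnegative on the unit ellipsoid around $a$, we have $\|\nabla l\|_a^*\le l(a)$. Therefore
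\[
\sum_{m\in\cM_0}S_m(y_i)\le l(a+Ay_i)\le8n(1+\|y_i\|)\le32nw .
\]

\subsection{Proof of Lemma \ref{l.up}}\label{a.up}
The probes depend on the committee, so we first prove a uniform sampling bound. In this proof, $S_m$ is viewed as a function of $\theta$. It is $2\beta$-Lipschitz.

Fix one of the predetermined values of $\beta$, a tangent point in $\Theta\cap\omega\mathbb Z^d$, and a point $\theta$ in a $1/(2\beta M)$-net of $\Theta$. Put $\chi_m:=\min\{1,S_m(\theta)\}$. Since $1-e^{-\chi}\ge\chi/2$ on $[0,1]$,
\[
\E\exp\Big(-\sum_{m\in\cM_0}\chi_m\Big)\le\exp\Big(-\frac{1}{2M^{1/3}}\sum_{m\in\cM}\chi_m\Big).
\]
By Markov's inequality, except with probability $e^{-\Lambda}$,
\[
\sum_{m\in\cM}\chi_m\le2M^{1/3}\Big(\sum_{m\in\cM_0}\chi_m+\Lambda\Big).
\]
There are $e^{O(d\iota)}$ choices of the three fixed quantities, so for large $C_3$ all these bounds hold except with probability $e^{-J}$. Passing from the net to $\Theta$, we obtain, for every epoch and every $\theta\in\Theta$,
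\[
\sum_{m\in\cM}\min\{1,S_m(\theta)\}\le1+2M^{1/3}\Big(\sum_{m\in\cM_0}S_m(\theta)+1+\Lambda\Big).
\]
Apply this at the $J$ probes and use Lemma~\ref{l.monitor}. The result is
\begin{equation}\label{eq.H}
\sum_m\min\{1,b_m\}\le\sum_m\min\{1,\tilde b_m\}\le H .
\end{equation}

The coins $u_m$ are independent of the past and of the dictionary. By \eqref{eq.up} and \eqref{eq.H}, the expected number of volunteers is at most $1+WH$. Since $WH\ge3J$, a Chernoff bound proves the first claim with failure probability at most $e^{-J}$.

For the second claim, note that
\[
\hat\Psi-\beta\psi=\sum_{m\notin\cM_0:\ p_m<1}\Big(\frac{{\bf 1}\{u_m\le p_m\}}{p_m}-1\Big)S_m .
\]
At a fixed point of $B(\tilde x,1)$, the terms are independent and centered. Each has magnitude at most $b_m/p_m\le1/W$, and variance at most $b_m^2/p_m\le b_m/W$. Since $p_m<1$ implies $b_m<1$, the total variance is at most $H/W$ by \eqref{eq.H}. By Bernstein's inequality, the sum exceeds $\delta/6$ in magnitude with probability at most
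\[
2\exp\big(-W(\delta/6)^2/(3H)\big)=2e^{-\Lambda}.
\]
The sum is $2\beta M^2$-Lipschitz in $\theta$. A union bound over a $\delta/(12\beta M^2)$-net of the relevant values of $\theta$, which has $e^{O(d\iota)}$ points, completes the proof.

\subsection{Proof of Lemma \ref{l.epoch}}\label{a.epoch}
Let $r:=1/(2C_0)$. We begin with a perturbation bound. Suppose that $\|a'-a^*\|_{a^*}\le r$, and that $v\in\cK$ satisfies $\ip{\nabla\phi(a^*)}{a^*-v}\le15n$. By Lemma~\ref{l.geo}(i) and Fact~\ref{f.sc},
\begin{align}
\ip{\nabla\phi(a')}{a'-v}&=\ip{\nabla\phi(a^*)}{a^*-v}+\ip{\nabla\phi(a')}{a'-a^*}\nonumber\\
&\quad+\ip{\nabla\phi(a')-\nabla\phi(a^*)}{a^*-v}\nonumber\\
&\le15n+2r\sqrt n+2rC_0n\le20n .\label{eq.pert}
\end{align}

For the initial pair, let $a^*$ be the centroid, where $\nabla\phi(a^*)=0$. Then $\cK_{a^*}=\cK$ contains a unit ball, so $\|\cdot\|_{a^*}\le C_0n\|\cdot\|$. Lemma~\ref{l.sub}(i) and rounding give a grid point within local distance $r$ of $a^*$. Now \eqref{eq.pert} gives \eqref{eq.valid}, and $\beta\Delta\le5n$ on all of $\cK$.

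For the inductive step, let $a^*$ be as in Appendix~\ref{a.descent}. Put $a^+:=a+Ax^+$, and let $a'$ be its rounding. Combining $f(x^+)\le f^*+3\xi$ with \eqref{eq.opt} gives
\[
\phi(a^+)-\phi(a^*)-\ip{\nabla\phi(a^*)}{a^+-a^*}\le3\xi .
\]
For small $\xi$, Fact~\ref{f.sc} implies $\|a^+-a^*\|_{a^*}\le r/2$. By Lemma~\ref{l.geo}(ii) and (iii), for large $C_2$, rounding adds at most $r/2$ to this distance and changes $\beta\psi$ by at most $\xi$. In particular, $a'\in{\rm int}\,\cK$. By \eqref{eq.5n} and \eqref{eq.bar},
\[
\beta\Delta(a')\le5n+4\xi+\phi(a^*)-\phi(a^+)\le5n+4\xi+r\sqrt n\le6n .
\]
Thus $\beta'\Delta(a')\le8n$, where $\beta':=4\beta/3<11n/\epsilon$.

Now let $v\in\cK$ satisfy $\beta'\Delta(v)\le8n$, and put $b:=(a+v)/2$. We have $a^*-v=2(a^*-b)+(a-a^*)$. By \eqref{eq.opt}, \eqref{eq.bar}, and convexity of $\psi$,
\begin{align*}
\ip{\nabla\phi(a^*)}{a^*-v}&\le2\beta\big(\psi(b)-\psi(a^*)\big)+n\\
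&\le\beta\Delta(a)+\beta\Delta(v)+n\le15n .
\end{align*}
So \eqref{eq.pert} proves \eqref{eq.valid} for $(a',\beta')$.

\subsection{Proofs of Theorems \ref{t.conv} and \ref{t.comm}}\label{a.thm}
There are $O(\iota)$ epochs, each with $O(\log(n/\xi))$ runs. Follow the ideal execution until a subroutine call, or a conclusion of Lemma~\ref{l.monitor} or \ref{l.up}, first fails. There are $\poly$ announcements and subroutine calls. Choose the failure probability of each call small enough, and $C_1$ large enough. A union bound then shows that a failure occurs with probability at most $0.009$. By Markov's inequality, $|\cM_0|\le1000M^{2/3}$ except with probability $0.001$. Assume that neither bad event occurs. By Remark~\ref{r.ideal}, the actual and ideal executions coincide.

\emph{Convergence.} We first verify \eqref{eq.model} in an epoch with a valid pair. Since $3w\alpha\le1/2$, the ball $B(x_{k-1},3w\alpha)$ lies within distance $1$ of the last announced point. On this ball, the model has four sources of error:
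\begin{itemize}
\item Sampling contributes at most $\delta/3$, by Lemma~\ref{l.up}.
\item Rounding the tangents contributes at most $\delta/3$, for large $C_2$.
\item By Lemma~\ref{l.geo}(ii), the ball has radius at most $6C_0nw\alpha$ in the local norm at its center. By Fact~\ref{f.sc}, linearizing $\phi$ contributes at most $(6C_0nw\alpha)^2\le\delta/6$.
\item Estimating this linearization contributes at most $\delta/6$, by Lemma~\ref{l.sub}(i) with $\eta=\delta/12$. The lemma applies because $(a+\cK)/2$ is at distance $e^{-O(\iota)}$ from the boundary of $\cK$.
\end{itemize}
Thus \eqref{eq.model} holds. By Lemma~\ref{l.descent}, the bisection maintains $\lambda_-<f^*+\xi$ and $f(x^+)\le\lambda_++\xi$. It therefore ends with $f(x^+)\le f^*+3\xi$. By Lemma~\ref{l.epoch} and induction, all pairs are valid. At termination, \eqref{eq.gap} gives
\[
\cL(\hat\theta)-\cL^*\le\Delta(a)\le8n/\beta\le\epsilon .
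\]

\emph{Communication.} A rounded number has $O(\iota)$ bits. In each epoch, a learner downloads the tangent point and uploads its tangent, which takes $O(d)$ numbers. By Lemma~\ref{l.down}, in each run it downloads at most
\[
\underbrace{(s+J)d}_{\text{dictionary}}+\underbrace{\tO(d)\,(s+2)}_{\text{announcements}}+\underbrace{\tO\big(\sqrt{d/\rho}\big)\,2d}_{\text{full downloads}}
\]
numbers, and it uploads one bit per announcement. Since $s=\tO(d^{2/5})$ and $\rho\ge d^{1/5}/10$, each of the three terms is $\tO(d^{7/5})$. There are $\tO(1)$ runs in total.

The remaining exchanges involve the committee and at most $2(1+WH)\le M^{2/3}\poly$ volunteers per announcement. The rational objects $A$ and $\tilde x$ have $\poly$ bits, and each such learner answers $\poly$ queries of $\poly$ bits. These exchanges cost $M^{2/3}P$ bits for some $P\le\poly$. Since $M^{2/3}P\le M+P^3$, the bound \eqref{eq.total} follows.

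\subsection{Proofs of Corollaries \ref{c.team} and \ref{c.lp}}\label{a.cor}
For Corollary~\ref{c.team}, the attainable pairs $(V_m,C_m)$ form a polytope, each point of which is attained by a stationary policy \cite{altman}. With $\tau:=\epsilon/M$, define
\[
\cL_m(\theta):=\max_{\pi_m}\Big\{-V_m-\ip\theta{C_m}-\frac\tau2\|C_m\|^2\Big\}.
\]
This function is convex and $1$-Lipschitz. Its gradient equals $-C_m$ at a maximizing policy, and is $(1/\tau)$-Lipschitz.

Let $\eta:=\epsilon^2/(8R^2M^2)$, and run LDS with accuracy $\epsilon':=\eta\epsilon/4$. This changes $\iota$ by a constant factor. The controller sends $\hat\theta$, and each agent adopts a maximizing policy $\hat\pi_m$. Put $\hat C:=\sum_mC_m(\hat\pi_m)=-\nabla\cL(\hat\theta)$ and $\Xi:=h_\Theta(\hat C)-\ip{\hat\theta}{\hat C}$.

Move from $\hat\theta$ a fraction $\eta$ of the way toward the point of $\Theta$ that attains $h_\Theta(\hat C)$. By smoothness, $\cL$ decreases by at least $\eta\Xi-2\eta^2R^2M/\tau$. The decrease cannot exceed $\epsilon'$, so $\Xi\le\epsilon/2$. For any joint policy $\pi$, it follows that
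\[
F(\hat\pi)\le-\cL(\hat\theta)+\Xi\le F(\pi)+M\tau/2+\Xi\le F(\pi)+\epsilon .
\]

For Corollary~\ref{c.lp}, let $\eta:=\epsilon/(4R)$, and run LDS with accuracy $\eta\epsilon/2$ on
\[
\cL_m(\theta):=\tfrac12\big({\rm dist}(\theta,{\cal X}_m)+\eta\ip q\theta/M\big).
\]
Comparison with an optimal feasible point gives
\[
\sum_m{\rm dist}(\hat\theta,{\cal X}_m)+\eta\ip q{\hat\theta}\le\eta\,({\rm OPT}+\epsilon).
\]
This implies the bound on the objective. It also bounds the sum of distances by $\eta(2R+\epsilon)\le\epsilon$.

\end{document}
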